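# A sharp limit on the search size of the high dimensional BIC for sub-Gaussian and discrete designs

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62J05, 62F12, 60B20

**Keywords:** Bayesian information criterion; Discrete data; High dimensionality; Small ball probability; Tuning parameter selection; Variable selection

## Abstract

The high dimensional Bayesian Information Criterion (HBIC) of Wang and Zhu (2011) is selection consistent for normal predictors and normal errors when the search is confined to models of size at most $K$, with $K\log p=o(n)$. We determine how large $K$ can be once normality is given up. Let the true model be fixed, let the predictors be a well-conditioned linear transformation of i.i.d. sub-Gaussian variables, and let the errors be i.i.d., independent of the predictors, and of finite variance. Suppose that $\log p=o(n)$ and $p\ge n^{\alpha}$ for some $\alpha>2$, and put

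$$K^*=\frac{n\log(n/\log p)}{2\log(p/n)}.$$

First, for any fixed $\eta>0$, every HBIC with $\gamma>1$ is consistent when $K\le(1-\eta)K^*$. Second, for i.i.d. lattice predictors and bounded integer errors, some model of size at most $(1+\eta)K^*$ fits the response exactly with probability tending to one, so that no penalty restores consistency. If the errors or the variables generating the design have a bounded density, this barrier is absent and $K$ can be a fixed fraction of $n$. The same threshold governs tuning parameter selection over arbitrary families of estimators that contain a sufficiently accurate member with the correct support.

## 1. Introduction

In regression with more predictors than observations, an information criterion cannot be minimized over all sub-models. Large sub-models interpolate the data, and the logarithm of their residual sum of squares is $-\infty$. Consistency results therefore come with a bound $K$ on the size of the models that are compared. The bound also matters for penalized methods, because it says how much of a solution path the criterion can be trusted on.

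Chen and Chen [2] proved consistency of the extended BIC for fixed $K$ and polynomial dimension $p$. Wang and Zhu [14] proposed the HBIC, which charges $2\gamma\log p$ for each variable. They proved its consistency for $\gamma>1$, $\log p=O(n^\kappa)$ with $\kappa<1$, and $K\log p=o(n)$, assuming that both the predictors and the errors are normal. They then used it to tune the adaptive Elastic Net [15] after Sure Independence Screening [3]. Their data example, however, has a binary response and mostly binary predictors. This raises the question of how large $K$ may be in a theorem that also covers discrete distributions.

Later work has relaxed other assumptions. Luo and Chen [7] let the true size diverge, with normal errors and $K$ a fixed multiple of that size. Szulc [11] treated $b$-sub-Gaussian errors of variance $\sigma^2$ for the same range of $K$, with $\gamma>b^2/\sigma^2$. Kim et al. [5] related the admissible dimension to the tails of the errors, and Wang et al. [13] tuned nonconvex estimators with a penalty of larger order than $\log p$. For normal errors, the exact distribution theory used by Baraud et al. [1] can handle models of dimension proportional to $n$. Several of these papers allow deterministic designs and a growing true model, which we do not. To our knowledge, none identifies the largest admissible $K$ for non-normal data.

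The closest result comes from random matrix theory. For an $n\times n^\alpha$ matrix of random signs with $\alpha>3/2$, Ferber et al. [4] showed that the smallest linearly dependent set of columns has size asymptotic to $n/\{2(\alpha-1)\}$. Linear independence does not suffice for model selection, since a criterion can be misled by an approximate fit. What is needed is a lower bound on the residual sum of squares, with the right exponent, at every model size up to the threshold.

In this paper, we obtain such a bound for a fixed true model, a well-conditioned sub-Gaussian design and independent errors of finite variance. First, when $p\ge n^2$ and $\log p=o(n)$, we show that the HBIC with any $\gamma>1$ is consistent up to $(1-\eta)K^*$. This exceeds $n/\log p$ by an unbounded factor. Second, when $p\ge n^\alpha$ with $\alpha>2$, we show that i.i.d. lattice predictors and bounded integer errors defeat every penalty at $(1+\eta)K^*$. Hence the order and the constant are both optimal. Section 2 states the results and Section 3 gives examples. The proofs are in the Appendix.

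## 2. Main results

### 2.1. Basic notations

Consider i.i.d. observations from the model

$$Y_i=X_i^T\boldsymbol\beta+\epsilon_i,\qquad i=1,\dots,n, \tag{2.1}$$

with response vector $\boldsymbol Y$, error vector $\boldsymbol\epsilon$ and $n\times p$ design matrix $\boldsymbol X$. For $M\subseteq\{1,\dots,p\}$, let $\boldsymbol X_M$ consist of the columns indexed by $M$, and let $P_M$ be the orthogonal projection onto their span. Put $\mathrm{RSS}_M=\|\boldsymbol Y-P_M\boldsymbol Y\|^2$, where $\|\cdot\|$ is the Euclidean norm. The true model is $M_0=\{j:\beta_j\ne0\}$, of size $q$. With the convention $\log0=-\infty$, the criterion of [14] is

$$\mathrm{HBIC}_\gamma(M)=n\log(\mathrm{RSS}_M/n)+2\gamma|M|\log p. \tag{2.2}$$

We write

$$\ell=\log p,\qquad L=\log(p/n),\qquad N=n/\ell,$$

and define two model sizes,

$$K^*=\frac{n\log N}{2L},\qquad K_\gamma=n\Big(1-\frac{L}{\gamma\ell}\Big). \tag{2.3}$$

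For $\gamma>1$ we have $K^*\ge\frac12N\log N$ and $K_\gamma\ge\max\{N\log n,\,(1-1/\gamma)n\}$. If $p\ge n^2$, then $2L\ge\ell$, and so

$$K^*\le N\log N\le K_\gamma. \tag{2.4}$$

### 2.2. Technical conditions

Throughout, $M_0$, the nonzero coefficients and the laws of $\zeta$ and $\epsilon_1$ below do not depend on $n$.

**(A)** $X_i=\Sigma^{1/2}Z_i$, where the entries $Z_{ij}$ are i.i.d. copies of a variable $\zeta$ with $E\zeta=0$, $E\zeta^2=1$ and $Ee^{t\zeta}\le e^{\nu^2t^2/2}$ for all $t$ and some constant $\nu$. The errors are independent of the $Z_i$, with mean zero and variance $\sigma^2\in(0,\infty)$.

**(B)** The eigenvalues of $\Sigma$ lie in $[c_1,c_2]$, for constants $0<c_1\le c_2<\infty$.

**(C)** $p>n$ and $\log p=o(n)$.

These conditions are implied by those of [14, Proposition 2.1]. Under (C), $N\to\infty$, so both sizes in (2.3) are of larger order than $n/\log p$. We call $\zeta$ a *lattice variable* if it takes values in $h_0+h\mathbb Z$ for some $h_0$ and some $h>0$. Random signs and standardized Bernoulli or binomial variables are examples.

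### 2.3. High dimensional Bayesian information criterion

**Theorem 2.1.** *Assume (A)–(C), and fix $\gamma>1$ and $\eta\in(0,1)$. If $q\le K\le(1-\eta)\min(K^*,K_\gamma)$, then*

$$\lim_{n\to\infty}P\Big(\min_{M\ne M_0,\ |M|\le K}\mathrm{HBIC}_\gamma(M)\ge\mathrm{HBIC}_\gamma(M_0)+(\gamma-1)\log p\Big)=1.$$

*For $p\ge n^2$, the upper bound on $K$ is simply $K\le(1-\eta)K^*$.*

The next theorem shows that $K^*$ cannot be increased.

**Theorem 2.2.** *Assume (A) and (C), with $\Sigma=I_p$, $\zeta$ a lattice variable, and $p\ge n^\alpha$ for some constant $\alpha>2$. Fix $\eta>0$.*

*(i) Let $\boldsymbol U$ be a random $n$-vector whose entries lie in a fixed finite set of integers, and which is independent of the columns of $\boldsymbol X$ outside $M_0$. With probability tending to one, $\boldsymbol U$ is a linear combination of at most $(1+\eta)K^*-q$ of those columns.*

*(ii) Suppose that $\epsilon_1$ is bounded and integer valued, and that $K\ge(1+\eta)K^*$. With probability tending to one, $\mathrm{RSS}_{M_0}>0$ and some $M$ with $|M|\le K$ has $\mathrm{RSS}_M=0$. On this event $M_0$ does not minimize $n\log(\mathrm{RSS}_M/n)+\mathrm{pen}(M)$ over $|M|\le K$, for any finite penalty function.*

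The obstruction requires both the design and the errors to be non-smooth.

**Proposition 2.1.** *Assume (A)–(C), and fix $\gamma>1$ and $\eta\in(0,1)$. If $\zeta$ or $\epsilon_1$ has a bounded density, then the conclusion of Theorem 2.1 holds for $q\le K\le(1-\eta)K_\gamma$, and in particular for $q\le K\le(1-\eta)(1-1/\gamma)n$.*

**Remark 2.1.** A rough count explains $K^*$. There are about $(p/k)^k$ models of size $k$, and a signed sum of $k$ lattice columns hits a given point with probability about $k^{-n/2}$. The two balance at $k\sim K^*$. The main content of Theorem 2.1 is that no approximate fit misleads the criterion earlier, even when $\gamma$ is close to one and the errors have only two moments.

**Remark 2.2.** The proofs also describe the sparse minimal eigenvalue $\phi_n(k)$, the least eigenvalue of $\boldsymbol X_M^T\boldsymbol X_M/n$ over $|M|=k$, beyond the range $k\log p=o(n)$ used in [14]. Under (A)–(C), with $p\ge n^2$ and any fixed $\gamma>1$, Lemma A.4 gives a constant $x_1$ such that, with probability tending to one,

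$$\phi_n(k)\ge c_1p^{-2\gamma k/n}\qquad\text{for all }x_1N\le k\le(1-\eta)K^*.$$

In the setting of Theorem 2.2, its proof with $\boldsymbol U=0$ gives $\phi_n(k)=0$ for $k\ge(1+\eta)K^*$. For random signs and $p=n^\alpha$, the location of this transition is due to [4].

**Remark 2.3.** Sharpness is proved for $p\ge n^\alpha$ with $\alpha>2$, which includes all superpolynomial dimensions allowed by (C). For smaller $p$, Theorem 2.1 is only claimed as a sufficient condition. Likewise, we do not claim that $K_\gamma$ is optimal in Proposition 2.1. For normal errors, a bound of that kind can also be derived from the distribution theory in [1].

### 2.4. Consistency of tuning parameter selection

Let $\{\hat{\boldsymbol\beta}(\lambda):\lambda\in\Lambda\}$ be any finite family of estimators. It may involve screening and may depend on the data in an arbitrary way. Let $M_\lambda$ be the support of $\hat{\boldsymbol\beta}(\lambda)$ and put $\mathrm{RSS}_\lambda=\|\boldsymbol Y-\boldsymbol X\hat{\boldsymbol\beta}(\lambda)\|^2$. As in [14], let $\hat\lambda$ minimize

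$$n\log(\mathrm{RSS}_\lambda/n)+2\gamma|M_\lambda|\log p. \tag{2.5}$$

**Theorem 2.3.** *Assume (A)–(C) and fix $\gamma>1$. Suppose that*

**(D)** *there is a possibly random $\lambda_n\in\Lambda$ with $P(M_{\lambda_n}=M_0)\to1$ and $n\|\hat{\boldsymbol\beta}(\lambda_n)-\boldsymbol\beta\|^2=o_p(\log p)$.*

*If $|M_\lambda|\le K$ for all $\lambda$, with $K$ as in Theorem 2.1, then $P(M_{\hat\lambda}=M_0)\to1$. Conversely, under the conditions of Theorem 2.2(ii), the best subset estimators of sizes $0,\dots,K$ satisfy (D), and for them $P(M_{\hat\lambda}=M_0)\to0$.*

**Remark 2.4.** When $p\ge n^2$ and (D) holds, the requirement $d\log p=o(n)$ on the screening size in [14, Theorem 2.1] can thus be replaced by $d\le(1-\eta)K^*$, whatever screening rule is used. The converse concerns general families. It does not say that a particular algorithm will find the interpolating models.

## 3. Examples

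**Example 1.** Let the predictors be independent random signs and let $\boldsymbol\beta=(3,3,3,0,\dots,0)^T$. Table 1 compares standard normal errors with random-sign errors. Both have mean zero and variance one. Yet when $\log p=n^\kappa$, normal errors permit a search over a fixed fraction of $n$, while sign errors permit only a vanishing fraction.

**Table 1.** Asymptotic search sizes in Example 1, for $\gamma>1$.

| Dimension | Scale $n/\log p$ of [14] | Sign errors: sharp threshold $K^*$ | Normal errors: sufficient size $K_\gamma$ |
|---|---|---|---|
| $p=n^\alpha$, $\alpha>2$ | $n/(\alpha\log n)$ | $n/\{2(\alpha-1)\}$ | $\{1-(\alpha-1)/(\alpha\gamma)\}n$ |
| $\log p=n^\kappa$, $0<\kappa<1$ | $n^{1-\kappa}$ | $\frac12(1-\kappa)n^{1-\kappa}\log n$ | $(1-1/\gamma)n$ |

With sign errors, $\boldsymbol Y$ is itself bounded and integer valued. By Theorem 2.2(i), beyond the threshold it is fitted exactly by a model that contains no active predictor.

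**Example 2.** Let the predictors be i.i.d. Bernoulli indicators, or genotype counts in $\{0,1,2\}$, with a fixed nondegenerate law. Let $Y_i\in\{0,1\}$ depend on $q$ of them through any link. The proof of Theorem 2.2(i) uses neither the linear model nor the standardization of $\zeta$. Hence, if $p\ge n^\alpha$ with $\alpha>2$ and $\log p=o(n)$, then with probability tending to one at most $(1+\eta)K^*$ irrelevant predictors reproduce the labels exactly by least squares. The identity persists after centering the data. Only this negative conclusion is claimed here, because the errors are not independent of the design. The advertising data of [14] have $p$ comparable with $n$ and lie outside this asymptotic regime.

## Appendix

We rescale so that $\sigma=1$. Positive constants $c,C$ may change from line to line and never depend on $n$, $k$ or $x$. All statements are for large $n$, and "w.p.a.1" means with probability approaching one.

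Let $\boldsymbol Z$ be the matrix $(Z_{ij})$, let $\mathbb R^S$ denote the vectors supported on $S$, and put $V_S=\Sigma^{1/2}\mathbb R^S$. The columns of $\boldsymbol X_S$ span $\boldsymbol ZV_S$. Define

$$R(S)=\min_{v\in V_S}\|\boldsymbol\epsilon-\boldsymbol Zv\|^2,\qquad\text{so that}\qquad\mathrm{RSS}_M\ge\mathrm{RSS}_{M\cup M_0}=R(M\cup M_0).$$

Lemmas A.2, A.5 and A.4 treat small, intermediate and large values of $|S|/N$, respectively. Conditions (A)–(C) are assumed in all the lemmas.

**Lemma A.1.** *W.p.a.1, $\|\boldsymbol\epsilon\|^2\le2n$ and, simultaneously for all $1\le s\le n$, all sets $S,H$ of size at most $s$ and all $v\in V_S+\mathbb R^H$,*

$$\big|\|\boldsymbol Zv\|^2/n-\|v\|^2\big|\le C\big(\sqrt{s/N}+s/N\big)\|v\|^2, \tag{A.1}$$

$$|\boldsymbol\epsilon^T\boldsymbol Zv|/n\le C\sqrt{s/N}\,\|v\|. \tag{A.2}$$

*Moreover, there is $x_*\in(0,1)$ such that, with $m=\lfloor x_*N\rfloor$, w.p.a.1*

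$$\|a\boldsymbol\epsilon-\boldsymbol Zu\|^2\ge\tfrac n2(a^2+\|u\|^2) \tag{A.3}$$

*for all $a\in\mathbb R$ and all $u$ with at most $m$ nonzero coordinates.*

**Proof of Lemma A.1.** We use the standard bound for independent isotropic sub-Gaussian rows [12, Theorem 4.6.1]. On a fixed subspace of dimension $d$, with probability at least $1-2e^{-t}$, the left side of (A.1) is at most $C\{\sqrt{(d+t)/n}+(d+t)/n\}\|v\|^2$. For each $s$ there are at most $p^{3s}$ subspaces, of dimension at most $2s$. Taking $t=4s\ell$ and summing over $s$ gives (A.1).

Given $\boldsymbol\epsilon$, the variable $\boldsymbol\epsilon^T\boldsymbol Zv$ is sub-Gaussian with variance proxy $\nu^2\|\boldsymbol\epsilon\|^2\|v\|^2$. A union bound over $1/2$-nets of the unit spheres, each of size at most $5^{2s}$, gives (A.2). Finally, (A.3) follows by expanding the square and using $\|\boldsymbol\epsilon\|^2/n\to1$ in probability. □

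In particular, $\mathrm{RSS}_{M_0}/n\to1$ in probability, since $E\|P_{M_0}\boldsymbol\epsilon\|^2\le q$.

**Lemma A.2.** *For each $\gamma_1>1$ there is $x_0>0$ such that, w.p.a.1, $\|P_M\boldsymbol\epsilon\|^2\le2\gamma_1j\ell$ for all $M\supset M_0$ with $1\le j=|M|-q\le x_0N$.*

**Proof of Lemma A.2.** Fix a small $\theta>0$. Choose $t_0>0$ such that $\log Ee^{t\zeta}\le(1+\theta)t^2/2$ for $|t|\le t_0$, and choose $T$ such that $\nu^2E[\epsilon_1^2\mathbf 1\{|\epsilon_1|>T\}]<\theta$. By the law of large numbers, w.p.a.1,

$$(1+\theta)\|\boldsymbol\epsilon\|^2+\nu^2\sum_i\epsilon_i^2\mathbf 1\{|\epsilon_i|>T\}\le(1+3\theta)n.$$

Condition on such an $\boldsymbol\epsilon$. For a unit vector $v$ and $0\le\lambda\le t_0/T$,

$$E\exp(\lambda\boldsymbol\epsilon^T\boldsymbol Zv)\le\exp\{(1+3\theta)n\lambda^2/2\}.$$

Put $r_j^2=2(1+\theta)(1+3\theta)nj\ell$. If $x_0$ is small, then $\lambda=r_j/\{(1+3\theta)n\}$ is admissible, and Markov's inequality gives $P(\boldsymbol\epsilon^T\boldsymbol Zv>r_j)\le p^{-(1+\theta)j}$.

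There are at most $p^j$ sets $M$, and the unit sphere of $V_M$ has a $\theta$-net of size at most $(3/\theta)^{q+j}$. Since $\sum_{j\ge1}(3/\theta)^{q+j}p^{-\theta j}\to0$, w.p.a.1 we have $|\boldsymbol\epsilon^T\boldsymbol Zv|\le r_j\|v\|/(1-\theta)$ on every $V_M$. By (A.1), $\|\boldsymbol Zv\|^2\ge(1-\theta)n\|v\|^2$ there, if $x_0$ is small. Hence

$$\|P_M\boldsymbol\epsilon\|^2=\sup_{0\ne v\in V_M}\frac{(\boldsymbol\epsilon^T\boldsymbol Zv)^2}{\|\boldsymbol Zv\|^2}\le\frac{2(1+\theta)(1+3\theta)}{(1-\theta)^3}\,j\ell.$$

Taking $\theta$ small finishes the proof. □

The next two lemmas adapt the method of Rudelson and Vershynin [8,9], in which vectors are classified by their distance from sparse vectors and by their least common denominator. Here the losses must be kept polynomial in $x=|S|/N$, so that the leading constant survives.

For $\|v\|\le1$, let the *tail* of $v$ be the vector obtained by setting its $m$ largest coordinates, in absolute value, to zero. Ties are broken by index. For $x\ge1$, define

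$$D_x(v)=\inf\{s\ge\sqrt m/2:\ \mathrm{dist}(sv,\mathbb Z^p)\le x\},\qquad\inf\emptyset=\infty.$$

**Lemma A.3.** *Fix $\gamma>1$ and $c_3>0$, and let $x$ exceed a sufficiently large constant. Suppose that $\|v\|\le1$ and that the tail $w$ of $v$ has $\|w\|\ge c_3/\sqrt x$. Then, for all $t\ge\max\{e^{-\gamma x},x/D_x(v)\}$ and $y\in\mathbb R^n$,*

$$P(\|y-\boldsymbol Zv\|\le2t\sqrt n)\le(Ct\sqrt x)^n. \tag{A.4}$$

**Proof of Lemma A.3.** Put $Q=\sup_{z\in\mathbb R}E\exp\{-(z-Z_1^Tv)^2/(2t^2)\}$. By Markov's inequality and independence of the rows, the probability is at most $e^{2n}Q^n$. It suffices to show that $Q\le Ct\sqrt x$.

Let $\varphi$ be the characteristic function of $\zeta$. The Fourier representation of the Gaussian kernel gives

$$Q\le\frac t{\sqrt{2\pi}}\int_{\mathbb R}e^{-t^2\omega^2/2}\prod_j|\varphi(\omega v_j)|\,d\omega.$$

Let $\bar\zeta$ be the difference of two independent copies of $\zeta$. We have $|\varphi|\le\exp\{-(1-|\varphi|^2)/2\}$ and

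$$1-|\varphi(s)|^2=2E\sin^2(s\bar\zeta/2)\ge8E\,\mathrm{dist}(s\bar\zeta/(2\pi),\mathbb Z)^2.$$

Choose $0<z_0<z_1$ such that $\mathcal A=\{z_0\le|\bar\zeta|\le z_1\}$ has positive probability. By Jensen's inequality,

$$\prod_j|\varphi(\omega v_j)|\le E\big[\exp\{-4P(\mathcal A)\,\mathrm{dist}(\omega\bar\zeta v/(2\pi),\mathbb Z^p)^2\}\,\big|\,\mathcal A\big].$$

Substituting $s=|\omega\bar\zeta|/(2\pi)$, we obtain

$$Q\le Ct\int_0^\infty\exp\{-ct^2s^2-c\,\mathrm{dist}(sv,\mathbb Z^p)^2\}\,ds.$$

We split the integral into three ranges.

- If $s\le\sqrt m/2$, then $|sw_j|\le1/2$ for all $j$, because $\|w\|_\infty\le m^{-1/2}$. So $\mathrm{dist}(sv,\mathbb Z^p)\ge s\|w\|\ge c_3s/\sqrt x$, and this range contributes at most $Ct\sqrt x$.
- If $\sqrt m/2<s<D_x(v)$, the distance exceeds $x$, and the contribution is at most $Ce^{-cx^2}$.
- If $s\ge D_x(v)$, then $ts\ge x$, and the contribution is again at most $Ce^{-cx^2}$.

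For large $x$ we have $e^{-cx^2}\le e^{-\gamma x}\le t$, which proves the claim. □

**Lemma A.4.** *Fix $\gamma>1$ and $\eta\in(0,1)$. For every sufficiently large constant $x_1$, w.p.a.1,*

$$\|a\boldsymbol\epsilon-\boldsymbol Zv\|^2\ge ne^{-2\gamma|S|/N}(a^2+\|v\|^2)$$

*for all $S$ with $x_1N\le|S|\le(1-\eta)\min(K^*,K_\gamma)$, all $a\in\mathbb R$ and all $v\in V_S$.*

**Proof of Lemma A.4.** Write $k=|S|$, $x=k/N$ and $\delta=e^{-\gamma x}$. Then $m\le k\le(1-\eta)n$. Also $x\le3\log N$. This follows from (2.4) if $p\ge n^2$, and from $x\le\ell<2\log n$ otherwise. We shall use

$$\binom pk\le\exp\{kL+k\log(en/k)\}\le e^{kL+n}. \tag{A.5}$$

Call $(a,v)\in\mathbb R\times V_S$ *bad* if $a^2+\|v\|^2=1$ and $\|a\boldsymbol\epsilon-\boldsymbol Zv\|<\delta\sqrt n$. We must show that w.p.a.1 there is no bad pair.

*Step 1: bad pairs have a large tail.* On the event of Lemma A.1, let $(a,v)$ be bad and let $w$ be the tail of $v$. Apply (A.3) to $v-w$, and apply (A.1) with $s=k$ to $w$. This gives

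$$\{(1-\|w\|^2)/2\}^{1/2}\le\delta+C\sqrt x\,\|w\|.$$

Since $\delta\le1/4$ for large $x_1$, it follows that $\|w\|\ge c_3/\sqrt x$ for a constant $c_3>0$. Let $\mathcal U_S$ be the deterministic set of unit pairs in $\mathbb R\times V_S$ with this property.

*Step 2: classes and nets.* Put $t_l=2^l\delta$. Partition $\mathcal U_S$ into the classes

$$\mathcal U_{S,0}=\{x/D_x(v)\le\delta\},\qquad\mathcal U_{S,l}=\{t_l/2<x/D_x(v)\le t_l\},\quad l\ge1.$$

Because $D_x(v)\ge\sqrt m/2$, a nonempty class with $l\ge1$ has

$$t_l\le4x/\sqrt m\le1. \tag{A.6}$$

In particular there are at most $Cx$ nonempty classes.

Fix a class, write $t=t_l$ and $\rho=t/(C_4\sqrt x)$, and let $\mathcal N_{S,l}$ be a maximal $\rho$-separated subset of the class. For a large constant $C_4$, Lemma A.1 shows that moving a pair by at most $\rho$ within $\mathbb R\times V_S$ changes $a\boldsymbol\epsilon-\boldsymbol Zv$ by at most $t\sqrt n$. A bad pair in the class therefore yields a point of $\mathcal N_{S,l}$ with $\|a\boldsymbol\epsilon-\boldsymbol Zv\|\le2t\sqrt n$. By Lemma A.3, applied conditionally on $\boldsymbol\epsilon$, each point does so with probability at most $(Ct\sqrt x)^n$.

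*Step 3: the class $l=0$.* A volume comparison gives $|\mathcal N_{S,0}|\le(C\sqrt x/\delta)^{k+1}$. Since $k\le(1-\eta)K_\gamma$ and $K_\gamma/n\ge1-1/\gamma$,

$$\gamma x(n-k)=\gamma k\ell(1-k/n)\ge kL+\eta(\gamma-1)nx.$$

By (A.5), the union bound over all $S$ of size $k$ is at most

$$(Cx)^ne^{kL}\delta^{\,n-k-1}\le(Cx)^n\exp\{-\eta(\gamma-1)nx+\gamma x\}\le e^{-n}, \tag{A.7}$$

provided that $x_1$ is large.

*Step 4: the classes $l\ge1$.* Let $(a,v)\in\mathcal U_{S,l}$, so that $x/t\le D_x(v)<2x/t$. Put $d=\lceil D_x(v)\rceil\le3x/t$, and let $v_S$ be the restriction of $v$ to $S$. The infimum defining $D_x(v)$ is attained, so there is $z\in\mathbb Z^S$ with $\|D_x(v)v_S-z\|\le x$. Hence

$$\|z\|\le3x/t,\qquad\|v_S-z/d\|\le(x+1)/d\le2t.$$

A ball of radius $r$ in $\mathbb R^k$ contains at most $\{C(1+r/\sqrt k)\}^k$ integer points. By (A.6), $t\sqrt k\le Cx^{3/2}$. So the number of possible $z$ is at most $\{Cx^{3/2}/(t\sqrt k)\}^k$.

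If $v=\Sigma^{1/2}b$ with $b\in\mathbb R^S$, then $v_S=(\Sigma^{1/2})_{SS}\,b_S$. This principal submatrix has eigenvalues at least $\sqrt{c_1}$, so $\|v_S\|\ge\sqrt{c_1/c_2}\,\|v\|$ on $V_S$. The vectors $v$ attached to a given $(d,z)$ thus form a subset of $V_S$ of diameter at most $Ct$. It can be covered by $(C\sqrt x)^k$ sets of diameter $\rho/2$. The range of $a$ can be covered by $C\sqrt x/t$ intervals of length $\rho/2$. Multiplying these counts,

$$|\mathcal N_{S,l}|\le(Cx^2)^{k+1}\,t^{-k-2}\,k^{-k/2}.$$

Using (A.5), (A.6) and $m\le k\le n-2$, the union bound over all $S$ of size $k$ is at most

$$e^{kL+n}(Cx^2)^{k+1}(C\sqrt x)^n\,t^{n-k-2}k^{-k/2}\le(Cx^4)^ne^{kL}m^{-(n-2)/2}.$$

Now $kL\le(1-\eta)(n/2)\log N$, $\log m=\log N+O(1)$ and $x\le3\log N$. The last bound is therefore at most $\exp\{-(\eta/2-o(1))n\log N\}$. Summing this and (A.7) over the classes and over $k\le n$ completes the proof. □

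In the intermediate range, factors of the form $C^n$ cannot be ignored. We compare instead with a normal design, for which the required Chernoff bound is familiar from rate distortion theory with Gaussian codebooks; see [6].

**Lemma A.5.** *Fix $\gamma>1$ and $x_0>0$, and let $x_1$ be as in Lemma A.4. W.p.a.1, $R(S)\ge ne^{-2\gamma|S|/N}$ for all $S$ with $x_0N\le|S|\le x_1N$.*

**Proof of Lemma A.5.** Write $k=|S|$ and $x=k/N$. Fix $\gamma_1\in(1,\gamma)$ and put $\Delta=e^{-2\gamma_1x}$. Choose $\theta\in(0,1)$ with $-\log(1-\theta)<(\gamma_1-1)x_0$.

*Step 1: a net.* Suppose that $v\in V_S$ has $\|\boldsymbol\epsilon-\boldsymbol Zv\|^2<ne^{-2\gamma x}$. Apply Lemma A.4 with $a=1$ to a superset of $S$ of size $\lceil x_1N\rceil$. It gives $\|v\|\le B:=e^{\gamma(x_1+1)}$.

Take a net of the ball of radius $B$ in $V_S$, with a sufficiently small constant mesh. By (A.1), some net point then satisfies $\|\boldsymbol\epsilon-\boldsymbol Zv\|^2\le n\Delta$. Since $k=o(n)$, the total number of net points for sets of size $k$ is at most $p^kC^k=e^{nx+o(n)}$.

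*Step 2: very sparse vectors do not reduce the error.* Put $m_0=\lfloor\sqrt N\rfloor$ and $f(y)=\min(y^2,T)$. We claim that, for a large constant $T$, w.p.a.1,

$$\frac1n\sum_{i=1}^nf(\epsilon_i-Z_i^Tu)\ge1-\theta \tag{A.8}$$

for all $u$ with $\|u\|\le B$ and at most $m_0$ nonzero coordinates.

The variables $(\epsilon_1-Z_1^Tu)^2$, $\|u\|\le B$, are uniformly integrable and have mean at least one. So $Ef(\epsilon_1-Z_1^Tu)\ge1-\theta/3$ for large $T$. By Hoeffding's inequality, for fixed $u$ the average falls below $1-2\theta/3$ with probability at most $e^{-cn}$. Nets of constant mesh on all supports have $(Cp)^{m_0}=e^{o(n)}$ points in total. Since $f$ is $2\sqrt T$-Lipschitz, (A.1) extends the bound from a fine enough net to all $u$. This proves (A.8).

*Step 3: comparison with the normal law.* Fix a net point $v$ from Step 1. Write $v=u+w$, where $u$ keeps its $m_0$ largest coordinates. Then $\|w\|_\infty\le B/\sqrt{m_0}\to0$, and $y=\boldsymbol\epsilon-\boldsymbol Zu$ is independent of $\boldsymbol Zw$. Put $r=1+\|w\|^2/\Delta$.

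The functions $z\mapsto\exp\{-(y_i-z)^2/(2\Delta)\}$ have uniformly bounded third derivatives. Replacing the $Z_{ij}$ one at a time by standard normal variables, as in Lindeberg's method, changes their expectation at $z=Z_i^Tw$ by at most $C\sum_j|w_j|^3=o(1)$. Hence, given $y$,

$$E\exp\Big\{-\frac{(y_i-Z_i^Tw)^2}{2\Delta}\Big\}\le r^{-1/2}e^{-y_i^2/(2\Delta r)}+o(1)\le\{1+o(1)\}\,r^{-1/2}e^{-f(y_i)/(2\Delta r)}.$$

The last step holds because $r^{-1/2}e^{-f(y_i)/(2\Delta r)}$ is bounded away from zero. All $o(1)$ terms are uniform in $v$, $y$ and $k$.

If $n^{-1}\sum_if(y_i)\ge1-\theta$, Markov's inequality now gives

$$P(\|y-\boldsymbol Zw\|^2\le n\Delta\mid y)\le\exp\Big[\frac n2\Big\{1-\log r-\frac{1-\theta}{\Delta r}+o(1)\Big\}\Big]\le\Big(\frac\Delta{1-\theta}\Big)^{n/2}e^{o(n)}.$$

Here we used $\log r+A/r\ge1+\log A$ for $A,r>0$. Multiplying by the number of net points gives at most $\exp\{-n(\gamma_1-1)x_0/2+o(n)\}$. Summing over $k$ completes the proof. □

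**Proof of Theorem 2.1.** Take $x_0$ from Lemma A.2 with $\gamma_1=(3+\gamma)/4$, and decrease it below as needed. We distinguish three cases. Each bound holds w.p.a.1, uniformly in $M$.

First let $|M|\le x_0N$, $M\supset M_0$ and $j=|M|-q\ge1$. Then $\mathrm{RSS}_M\ge\mathrm{RSS}_{M_0}-2\gamma_1j\ell$. Since $\mathrm{RSS}_{M_0}/n\to1$ and $2\gamma_1<1+\gamma$, for small $x_0$ we have

$$n\log(\mathrm{RSS}_M/\mathrm{RSS}_{M_0})\ge-(1+\gamma)j\ell.$$

Thus $\mathrm{HBIC}_\gamma(M)-\mathrm{HBIC}_\gamma(M_0)\ge(\gamma-1)j\ell$.

Next let $|M|\le x_0N$ and $M\not\supseteq M_0$. The residual vector has the form $\boldsymbol\epsilon+\boldsymbol Zv$, with $v\in V_{M\cup M_0}$ and $\|v\|^2\ge b_0:=c_1\min_{j\in M_0}\beta_j^2$. For small $x_0$, (A.1) and (A.2) give $\mathrm{RSS}_M\ge\|\boldsymbol\epsilon\|^2+nb_0/2$. As $\mathrm{RSS}_{M_0}\le\|\boldsymbol\epsilon\|^2\le2n$, the difference of the criteria is at least $n\log(1+b_0/4)-2\gamma q\ell\ge cn$.

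Finally let $x_0N<|M|\le K$. Because $K_\gamma\ge(1-1/\gamma)n$ and $|K_\gamma-K_{\gamma'}|\le n|1/\gamma-1/\gamma'|$, we can fix $\gamma'\in(1,\gamma)$ with

$$K+q\le(1-\eta/2)\min(K^*,K_{\gamma'}).$$

Apply Lemma A.4 with $a=1$ and Lemma A.5 to $S=M\cup M_0$, with $\gamma'$ and $\eta/2$ in place of $\gamma$ and $\eta$. They give

$$\mathrm{HBIC}_\gamma(M)\ge-2\gamma'(|M|+q)\ell+2\gamma|M|\ell\ge2(\gamma-\gamma')x_0n-2\gamma q\ell.$$

Since $\mathrm{HBIC}_\gamma(M_0)=o_p(n)$, the difference is again at least $cn$. As $\ell=o(n)$, the three cases prove the theorem. Its last sentence follows from (2.4). □

**Proof of Theorem 2.2.** We use the second moment method; compare [4] for dependencies among sign vectors. We may assume that $\eta\le1$. Choose an even integer $k$ with

$$(1+\eta/2)K^*\le k\le(1+\eta)K^*-q.$$

Then $k\to\infty$, $k\le n$ and $\log k\le(1+o(1))\log N$.

Write $\zeta=h_0+h\xi$, with $\xi$ integer valued and $h$ maximal, and let $\psi$ be the characteristic function of $\xi$. Maximality gives $|\psi(t)|<1$ for $0<|t|\le\pi$. As $\xi$ has positive finite variance,

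$$1-Ct^2\le|\psi(t)|\le e^{-ct^2},\qquad|t|\le\pi.$$

For real $s\ge0$, put $I(s)=(2\pi)^{-1}\int_{-\pi}^\pi|\psi(t)|^s\,dt$, with $I(0)=1$. Then $cs^{-1/2}\le I(s)\le Cs^{-1/2}$ for $s\ge1$, and $I$ is log-convex by Hölder's inequality. By Fourier inversion, any signed sum of $s$ independent copies of $\xi$ has point masses at most $I(s)$.

Let $G$ be such a sum with $k/2$ plus signs and $k/2$ minus signs. Its characteristic function is $|\psi|^k$. For integers $y$ in a fixed finite set,

$$P(G=y)\ge I(k)-\frac{y^2}{4\pi}\int_{-\pi}^\pi t^2|\psi(t)|^k\,dt\ge I(k)-Ck^{-3/2}\ge I(k)e^{-C/k}. \tag{A.9}$$

Condition on $\boldsymbol U$. From the columns outside $M_0$, form $k$ disjoint groups of size $g=\lfloor(p-q)/k\rfloor\ge p/(2k)$. Assign a plus sign to half of the groups and a minus sign to the rest. Let $W$ count the choices of one column from each group whose signed sum equals $h\boldsymbol U$. The offsets $h_0$ cancel in such a sum. By (A.9), each choice succeeds with the same probability

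$$\varpi\ge I(k)^ne^{-Cn/k}.$$

Disjoint choices succeed independently. If two choices share exactly $j\ge1$ columns, both succeed with probability at most $\varpi I(k-j)^n$, as is seen by conditioning on the columns of the first. The proportion of choices sharing exactly $j$ columns with a given one is at most $\binom kjg^{-j}$. Therefore

$$\frac{\mathrm{var}(W)}{(EW)^2}\le e^{Cn/k}\sum_{j=1}^k\binom kjg^{-j}\Big\{\frac{I(k-j)}{I(k)}\Big\}^n. \tag{A.10}$$

Fix $\theta\in(0,1)$ with $(1-\theta)(1+\eta/2)>1$. For $j\le(1-\theta)k$, log-convexity gives

$$\frac{I(k-j)}{I(k)}\le\Big\{\frac{I(\theta k)}{I(k)}\Big\}^{j/\{(1-\theta)k\}}\le e^{Cj/k}.$$

These terms contribute at most $e^{Cn/k}\sum_{j\ge1}(ke^{Cn/k}/g)^j$ to (A.10). This tends to zero, because

$$k/g\le2n^2/p\le2p^{-(1-2/\alpha)},\qquad n/k\le2L/\log N=o(\ell).$$

For the remaining terms, use $I(k-j)\le1$ and $\log g\ge L-\log2$. They contribute at most

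$$e^{Cn/k}2^kg^{-(1-\theta)k}(C\sqrt k)^n\le\exp\Big[\frac n2(\log N)\{1-(1-\theta)(1+\eta/2)+o(1)\}\Big]\to0.$$

By Chebyshev's inequality, $P(W=0\mid\boldsymbol U)\to0$ uniformly in $\boldsymbol U$. This proves (i).

For (ii), apply (i) with $\boldsymbol U=\boldsymbol\epsilon$ on its original integer scale, and adjoin $M_0$ to the columns obtained. The resulting model has size at most $K$ and fits $\boldsymbol Y$ exactly, whereas $\mathrm{RSS}_{M_0}/n\to\sigma^2>0$ in probability. □

**Proof of Proposition 2.1.** We use [10, Theorem 1.1]: if a random vector has independent coordinates with densities bounded by $A$, then its orthogonal projection onto any subspace of dimension $d$ has a density bounded by $(CA)^d$.

In the notation of Lemma A.4, it suffices to show that w.p.a.1 $R(S)\ge n\delta^2$ whenever $x_1N\le k\le(1-\eta)K_\gamma$. The rest of the proof of Theorem 2.1 is unchanged.

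Suppose that $\zeta$ has a bounded density. For $(a,v)\in\mathcal U_S$, the density of $Z_1^Tv$ is at most $C/\|v\|\le C\sqrt x$. So (A.4) holds with $t=\delta$ on all of $\mathcal U_S$. We may then treat $\mathcal U_S$ as the single class $l=0$. Steps 1 and 3 of Lemma A.4 apply, and they do not use the restriction $k\le K^*$.

Suppose that $\epsilon_1$ has a bounded density. Given $\boldsymbol Z$, project $\boldsymbol\epsilon$ onto a subspace of dimension $n-k\ge\eta n$ orthogonal to the columns of $\boldsymbol X_S$. A ball of radius $\delta\sqrt n$ in this subspace has volume at most $(C\delta)^{n-k}$. Hence $P(R(S)<n\delta^2)\le C^n\delta^{n-k}$, and (A.5) and (A.7) finish the proof. □

**Proof of Theorem 2.3.** On the event $\{M_{\lambda_n}=M_0\}$, by (A.1) and (D),

$$0\le\mathrm{RSS}_{\lambda_n}-\mathrm{RSS}_{M_0}\le2\|\boldsymbol X\{\hat{\boldsymbol\beta}(\lambda_n)-\boldsymbol\beta\}\|^2+2\|P_{M_0}\boldsymbol\epsilon\|^2=o_p(\ell).$$

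So the value of (2.5) at $\lambda_n$ is $\mathrm{HBIC}_\gamma(M_0)+o_p(\ell)$. For every $\lambda$ we have $\mathrm{RSS}_\lambda\ge\mathrm{RSS}_{M_\lambda}$. By Theorem 2.1, w.p.a.1 the value of (2.5) is at least $\mathrm{HBIC}_\gamma(M_0)+(\gamma-1)\ell$ whenever $M_\lambda\ne M_0$. This proves the first assertion.

For the converse, Theorem 2.1 with $K=q$ shows that w.p.a.1 the best subset of size $q$ is $M_0$. Its least squares estimator has squared error $O_p(1/n)$, so (D) holds. By Theorem 2.2(ii), w.p.a.1 the minimum of (2.5) is $-\infty$, and this value is not attained by any estimator with support $M_0$. □
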